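# Wasserstein Contrasts for Linear Independent Component Analysis: Margins for All Sources and Orders Beyond Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport ICA recovers independent sources by maximizing the squared $W_2$ distance between a projection of the data and the standard Gaussian. The method rests on a strict subadditivity inequality. An explicit margin in this inequality was known only under regularity conditions such as strong log-concavity, and its analogue for $W_p$ fails for $p<2$ and for large $p$. We strengthen the inequality in two directions. First, we prove an explicit, dimension-free margin for arbitrary sources of finite variance. It controls the squared $W_q$ distance from each source to the Gaussian family for $q\le 4/3$, and this range is optimal. Second, we show that the inequality holds for $W_p^p$ for every $p$ in an interval $[2,p_0]$ with $p_0>2$. For these $p>2$ it is a strict contraction that is uniform over all source distributions, with a gain of the optimal order $p-2$. This answers a question of Jha, Besserve and Buchholz. Both results come from one explicit correction of the product coupling that keeps the target exactly Gaussian.

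## 1 Introduction

In linear Independent Component Analysis (ICA) one observes $\mathbf X=\mathbf A\mathbf Z$, where $\mathbf A$ is invertible and the sources $Z_1,\dots,Z_d$ are independent. If at most one source is Gaussian, the law of $\mathbf X$ determines $\mathbf A$ up to the order and scale of its columns (Comon 1994). Many algorithms search for projections of $\mathbf X$ that maximize a measure of non-Gaussianity, called a contrast.

Jha, Besserve and Buchholz (2026) and, independently, Laplante, Ambroise and Humbert (2026) proposed the contrast $W_2^2(\cdot,\Gamma)$, where $\Gamma=\mathcal N(0,1)$. Call a random variable *standardized* if it has mean zero and variance one. The proposal is justified by the following result.

**Theorem 1** (Johnson and Samworth 2005; Theorem 3 of Jha et al. 2026). *Let $Z_1,\dots,Z_d$ be independent and standardized, at most one of them Gaussian. If the unit vector $\boldsymbol\alpha$ has at least two nonzero entries, then*
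$$W_2^2(\boldsymbol\alpha^\top\mathbf Z,\Gamma)<\sum_i\alpha_i^2\,W_2^2(Z_i,\Gamma).\tag{1}$$

This leaves open how large the gap in (1) is, and whether the order $2$ is essential.

**Related work.** The non-strict inequality goes back to Mallows (1972) and Tanaka (1973). For two i.i.d. summands, Johnson and Samworth (2005, Proposition 4.1) bound the gap from below when the transport map from the sum to the Gaussian has derivative bounded away from zero. Jha et al. (2026, Proposition 3) treat general weights. For $\kappa$-strongly log-concave sources they show that the gap is at least
$$\tfrac{\sqrt\kappa}{2}\,\big(1-\|\boldsymbol\alpha\|_4^4\big)\sum_i\alpha_i^2\,W_2^2(Z_i,\Gamma).\tag{2}$$
They point out that their argument gives nothing for sources with atoms or with tails heavier than Gaussian. Laplante et al. (2026) obtain a positive separation margin by compactness, and note that a rate for their estimator would require a quantitative bound on it.

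For other orders, Johnson and Samworth (2005, Lemma 3.1) obtain subadditivity up to a multiplicative constant from Rosenthal's inequality. This does not locate the maximizers. Jha et al. show that a mixture can have a larger $W_p$ contrast than its sources when $1\le p<2$ and when $p$ is large. They ask whether any order $p>2$ is admissible.

Analogous gaps for entropy and Fisher information are known under a Poincaré inequality (Ball, Barthe and Naor 2003; Johnson and Barron 2004). Transport costs that are quadratic near zero and linear at infinity, like the one used below, appear in the stability theory of Talagrand's inequality (Barthe and Kolesnikov 2008).

**Our contribution.** Theorem 2 gives an explicit margin in (1) with no assumption beyond finite variance. Theorem 3 extends (1) to an interval of orders $p>2$, where a margin of the form (2) holds for all sources. Corollary 2 turns both into quadratic separation of the unmixing matrix. Propositions 1 and 2 evaluate the margins and show in which respects they are optimal.

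## 2 Margins for the OT-ICA Contrast

Throughout, $N,N_1,N_2$ are independent standard normal variables, with density $\varphi$ and distribution function $\Phi$. For a random variable $Z$ with quantile function $Q_Z$, put $h_Z=Q_Z\circ\Phi$, so that $h_Z(N)$ has the law of $Z$. On the line the monotone coupling is optimal for convex costs. Hence
$$V_p(Z):=W_p^p(Z,\Gamma)=\mathbb E|h_Z(N)-N|^p .$$

**The quadratic contrast.** Let $H$ be the Huber function, $H(x)=x^2$ for $|x|\le1$ and $H(x)=2|x|-1$ otherwise. Define
$$\Delta(Z)=\min_{m,s\in\mathbb R}\ \mathbb E\,H\big(h_Z(N)-m-sN\big).\tag{3}$$
This is the least cost, measured by $H$, of transporting $Z$ to a possibly degenerate Gaussian law. A standardized $Z$ has $\Delta(Z)=0$ if and only if $Z\sim\Gamma$.

**Theorem 2** (Margin for all sources). *Let $Z_1,\dots,Z_d$ be independent and standardized. For every unit vector $\boldsymbol\alpha$,*
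$$W_2^2(\boldsymbol\alpha^\top\mathbf Z,\Gamma)\le\sum_i\alpha_i^2\,W_2^2(Z_i,\Gamma)-\frac1{64}\sum_i\alpha_i^2(1-\alpha_i^2)\,\Delta(Z_i).$$

The proof is in Appendices A and B.

*Proof sketch.* It suffices to treat two sources. The usual proof of (1) couples $\alpha h_X(N_1)+\beta h_Y(N_2)$ with $\alpha N_1+\beta N_2$. We use $\alpha N_1+\beta(N_2+\xi)$ instead, where the correction $\xi$ keeps this variable exactly standard normal. Given $N_2$, the mean of $\xi$ points along the nonlinear part of $h_Y$, which lowers the cost to first order. Given $N_1$, its mean is of second order, so no regularity of $h_X$ is needed.

**Contrasts of order $p>2$.** The same coupling leads to the second main result.

**Theorem 3** ($W_p^p$ ICA contrast). *There is an absolute constant $p_0>2$ with the following property. Let $2<p\le p_0$, and let $Z_1,\dots,Z_d$ be independent and standardized with finite $p$-th moments. For every unit vector $\boldsymbol\alpha$,*
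$$W_p^p(\boldsymbol\alpha^\top\mathbf Z,\Gamma)\le\sum_i\alpha_i^2\Big(1-\frac{p-2}{32}\,(1-\alpha_i^2)\Big)W_p^p(Z_i,\Gamma).$$

The constant $p_0$ depends neither on $d$ nor on the sources. The proof, in Appendix C, is effective, but the value of $p_0-2$ that it yields is extremely small.

*Proof sketch.* Passing from $2$ to $p$ costs the product coupling a relative error of order $p-2$. If the nonlinear part of a source's transport map is spread out, the correction $\xi$ gains a fixed fraction, which outweighs this error. Otherwise the displacement is close to a Gaussian term plus rare large jumps. The Gaussian terms cause no loss, and the jumps contract when $p>2$. Because the variance is one, the jumps carry a fixed fraction of the cost.

**A single component.** Put
$$J_2(Z)=\frac{\Delta(Z)}{64},\qquad J_p(Z)=\frac{p-2}{32}\,V_p(Z)\quad(p>2).$$
Then both theorems read
$$V_p(\boldsymbol\alpha^\top\mathbf Z)\le\sum_i\alpha_i^2V_p(Z_i)-\sum_i\alpha_i^2(1-\alpha_i^2)J_p(Z_i),\tag{4}$$
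and $J_p(Z_i)>0$ whenever $Z_i$ is non-Gaussian. If at most one source is Gaussian and two weights are nonzero, the last sum is positive. This recovers Theorem 1 and gives the following.

**Corollary 1.** *Let $2\le p\le p_0$ and $d\ge2$. Let the sources be independent and standardized with finite $p$-th moments, at most one of them Gaussian. Then every maximizer of $W_p(\boldsymbol\alpha^\top\mathbf Z,\Gamma)$ on the unit sphere lies in $\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$.*

**All components.** After whitening, the unmixing matrix is sought in $\mathrm O(d)$. The total contrast decreases at least quadratically away from the solutions.

**Corollary 2.** *Under the assumptions of Corollary 1, let $J_*>0$ be the second smallest of $J_p(Z_1),\dots,J_p(Z_d)$. For every $\mathbf B\in\mathrm O(d)$ with rows $\mathbf b_i^\top$,*
$$\sum_jV_p(Z_j)-\sum_iV_p(\mathbf b_i^\top\mathbf Z)\ \ge\ \frac{J_*}{4}\,\min_{\mathbf P}\|\mathbf B-\mathbf P\|_F^2,$$
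*where $\mathbf P$ ranges over the signed permutation matrices.*

For $p=2$ this is the bound on the separation margin that Laplante et al. (2026) call for. They consider $n\ge d\log^{1+4/r}(2n+1)$ samples of whitened data with a finite moment of order $r>4$. They show that the expected uniform error of the empirical total contrast over $\mathrm O(d)$ is at most
$$\epsilon_n=C\,d^{5/4}n^{-1/4}\log^{1/r+1/4}(2n+1),$$
where $C$ depends on $r$ and $\mathbb E\|\mathbf X\|^r$. A global empirical maximizer $\widehat{\mathbf B}$ is suboptimal by at most twice the uniform error. Corollary 2 therefore gives $\mathbb E\min_{\mathbf P}\|\widehat{\mathbf B}\mathbf A-\mathbf P\|_F^2\le8\epsilon_n/J_*$.

## 3 Properties of the Margin

**Comparison with Wasserstein distances.** Let $\operatorname{dist}_q(Z)=\inf_{m,s}W_q(Z,\mathcal N(m,s^2))$, and let
$$L(Z)=\sup_{0<t<1/2}\max\big\{Q_Z(t)-Q_Z(t/2),\ Q_Z(1-t/2)-Q_Z(1-t)\big\}.$$
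Thus $L(Z)$ is the distance one must travel to halve a tail probability. Conditions of this type appear in Bobkov and Götze (1999). The quantity is finite for all bounded laws and for Poisson laws, so atoms are allowed.

**Proposition 1.** *Every standardized $Z$ satisfies*
$$\Delta(Z)\ge\frac16\operatorname{dist}_{4/3}(Z)^2\qquad\text{and}\qquad\Delta(Z)\ge\frac{W_2^2(Z,\Gamma)}{4\,(L(Z)+4)}.$$
*If $Z$ is log-concave, then $L(Z)\le3$.*

In particular, the gap in (1) is at least
$$\sum_i\frac{\alpha_i^2(1-\alpha_i^2)}{256\,(L(Z_i)+4)}\,W_2^2(Z_i,\Gamma).\tag{5}$$
Since $1-\|\boldsymbol\alpha\|_4^4\le2(1-\alpha_i^2)$ for every $i$, the bound (2) holds for *all* log-concave sources with an absolute constant in place of $\sqrt\kappa/2$. This includes Laplace and exponential sources, for which $\kappa=0$. Where (2) applies, its numerical constant is better than ours unless $\kappa$ is very small.

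**Optimality.** The next result concerns two sources with equal weights. Part (ii) uses the three-point law with which Jha et al. rule out $p=1$.

**Proposition 2.** *Let $Z,Z'$ be i.i.d., standardized and non-Gaussian. Put $S=(Z+Z')/\sqrt2$ and $\delta=V_2(Z)-V_2(S)$.*

*(i) If $V_2(Z)\le1$, then, with $\Delta=\Delta(Z)$ and an absolute constant $C$,*
$$\Delta/128\le\delta\le C\Delta\sqrt{\log(e/\Delta)}.$$

*(ii) Let $\mathbb P(Z=R)=\mathbb P(Z=-R)=1/(2R^2)$ and $Z=0$ otherwise. Then $L(Z)\le R$, and as $R\to\infty$,*
$$\delta=O\Big(\frac{\sqrt{\log R}}{R}\Big),\qquad V_2(Z)\to2,$$
$$\frac{\delta}{\operatorname{dist}_q(Z)^2}\to0\quad(q>4/3),\qquad\frac{V_p(S)}{V_p(Z)}\to2^{1-p/2}\quad(p>2).$$

By (i), $\Delta$ determines the gap up to a logarithmic factor for every such source. Part (ii) has three consequences.

- Theorem 2 holds with $\Delta$ replaced by a constant multiple of $\operatorname{dist}_q^2$ if and only if $q\le4/3$.
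- The dependence on $L$ in (5) is optimal up to a factor $\sqrt{\log L}$. In particular, no uniform contraction holds at $p=2$.
- The coefficient $(p-2)/32$ in Theorem 3 cannot be raised above $(p-2)\log2$.

Corollary 2 and both propositions are proved in Appendix D.

## 4 Conclusion

The $W_2^2$ contrast separates sources from mixtures by an explicit margin whenever the variances are finite. The order $2$ is the left endpoint of an interval of admissible orders, and just above it the margin becomes a fixed fraction of the contrast. We have not determined the largest admissible order. Jha et al. report numerical counterexamples down to $p\approx12$, and our argument does not decide cases such as $p=3$ or $p=4$.

## References

- Ball, K., Barthe, F. and Naor, A. (2003). Entropy jumps in the presence of a spectral gap. *Duke Math. J.* 119, 41–63.
- Barthe, F. and Kolesnikov, A. V. (2008). Mass transport and variants of the logarithmic Sobolev inequality. *J. Geom. Anal.* 18, 921–979.
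- Bobkov, S. G. and Götze, F. (1999). Discrete isoperimetric and Poincaré-type inequalities. *Probab. Theory Related Fields* 114, 245–277.
- Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing* 36, 287–314.
- Jha, A., Besserve, M. and Buchholz, S. (2026). Linear independent component analysis via optimal transport. arXiv:2607.14081.
- Johnson, O. and Barron, A. (2004). Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields* 129, 391–409.
- Johnson, O. and Samworth, R. (2005). Central limit theorem and convergence to stable laws in Mallows distance. *Bernoulli* 11, 829–845. Numbering as in arXiv:math/0406218.
- Laplante, F., Ambroise, C. and Humbert, P. (2026). Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832.
- Mallows, C. L. (1972). A note on asymptotic joint normality. *Ann. Math. Statist.* 43, 508–515.
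- Moser, J. (1965). On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120, 286–294.
- Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp.* 2, 583–602.
- Tanaka, H. (1973). An inequality for a functional of probability distributions and its application to Kac's one-dimensional model of a Maxwellian gas. *Z. Wahrsch. Verw. Gebiete* 27, 47–52.

# Appendix

## A Reduction to Two Sources and the Corrected Coupling

### A.1 Notation

The letter $C$ denotes absolute constants that may change from line to line. Norms of functions on $\mathbb R$ are taken with respect to $\Gamma$. We use the standard bound
$$\Phi(-|x|)\le\sqrt{\pi/2}\;\varphi(x).\tag{6}$$

For standardized $Z$ put $T(Z)=\mathbb E[Nh_Z(N)]$. Since $h_Z$ is nondecreasing, $0\le T(Z)\le1$, and so $V_2(Z)=2-2T(Z)\le2$.

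In Appendices A–C, $X$ and $Y$ are independent and standardized with finite $p$-th moments, and $\alpha,\beta>0$ satisfy $\alpha^2+\beta^2=1$. The displacements
$$D_1=h_X(N_1)-N_1,\qquad D_2=h_Y(N_2)-N_2$$
are independent and centered, and $\|D_i\|_2\le\sqrt2$.

### A.2 Reduction to two sources

**Lemma 1.** *Fix $p\ge2$. Suppose that for all such $X,Y,\alpha,\beta$,*
$$V_p(\alpha X+\beta Y)\le\alpha^2V_p(X)+\beta^2V_p(Y)-2\alpha^2\beta^2J_p(Y).\tag{7}$$
*Then (4) holds for every $d$.*

*Proof.* Both $V_p$ and $J_p$ are invariant under $Z\mapsto-Z$. After discarding zero weights, we may therefore assume that all $\alpha_i>0$. Put $s_k=\sum_{i\le k}\alpha_i^2$ and $S_k=s_k^{-1/2}\sum_{i\le k}\alpha_iZ_i$.

For $k\ge2$, apply (7) to $X=S_{k-1}$ and $Y=Z_k$ with $\beta^2=\alpha_k^2/s_k$. Since $s_k\le1$,
$$s_kV_p(S_k)\le s_{k-1}V_p(S_{k-1})+\alpha_k^2V_p(Z_k)-2s_{k-1}\alpha_k^2J_p(Z_k).$$
Summing over $k$ gives
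$$V_p(\boldsymbol\alpha^\top\mathbf Z)\le\sum_k\alpha_k^2V_p(Z_k)-2\sum_k\alpha_k^2\Big(\sum_{i<k}\alpha_i^2\Big)J_p(Z_k).$$
Reversing the order of the sources gives the same bound with $i>k$ in place of $i<k$. The average of the two bounds is (4). ∎

### A.3 A correction that preserves the Gaussian law

The construction uses two classical tools: the solution of Stein's equation (Stein 1972), and transport along a linear interpolation of densities (Moser 1965).

**Lemma 2.** *Let $w:\mathbb R\to\mathbb R$ be measurable with $|w|\le1/32$ and $\mathbb Ew(N)=\mathbb E[Nw(N)]=0$. There is a function $\xi$ of $(N_1,N_2)$ such that*

*(a) $\alpha N_1+\beta(N_2+\xi)\sim\Gamma$;*

*(b) $\mathbb E[\xi\mid N_2]=\alpha^2w(N_2)$;*

*(c) $\big|\mathbb E[\xi\mid N_1]\big|\le9.2\,\alpha\beta\|w\|_2^2$;*

*(d) $\|\xi\|_2\le2.4\,\alpha\|w\|_2$ and $\|\xi\|_\infty\le4\|w\|_\infty$.*

*Consequently,*
$$V_p(\alpha X+\beta Y)\le\mathbb E\,|\alpha D_1+\beta(D_2-\xi)|^p.\tag{8}$$

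*Proof.* **Step 1: Stein's equation.** Put
$$f(x)=\frac1{\varphi(x)}\int_{-\infty}^xw\varphi=-\frac1{\varphi(x)}\int_x^\infty w\varphi .$$
Then $\varphi f$ is Lipschitz, vanishes at $\pm\infty$, and has derivative $\varphi w$ almost everywhere. By (6), $\|f\|_\infty\le\sqrt{\pi/2}\,\|w\|_\infty$.

Let $\mathrm{He}_k$ be the Hermite polynomials, with $\|\mathrm{He}_k\|_2^2=k!$. Integration by parts gives
$$\mathbb E[(w\,\mathrm{He}_{k+1})(N)]=-(k+1)\,\mathbb E[(f\,\mathrm{He}_k)(N)].$$
The case $k=0$ shows that $\mathbb Ef(N)=0$. Parseval's identity shows that $\|f\|_2\le\|w\|_2$.

**Step 2: A family of monotone maps.** Let $a,b\in\mathbb R$ satisfy $\rho:=\sqrt{a^2+b^2}\le1/24$. Put
$$\chi(x)=\pi^{-1/2}e^{-x^2},\qquad r(x)=\sqrt2\,e^{-x^2/2}(a+2bx),\qquad q(x)=xr(x)-r'(x).$$
Then $\varphi r=a\chi-b\chi'$ and $(\varphi r)'=-\varphi q$. With $y=x^2$, the Cauchy–Schwarz inequality and maximization over $y\ge0$ give
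$$\begin{aligned}
r(x)^2&\le2e^{-y}(1+4y)\,\rho^2\le4\rho^2,\\
r'(x)^2&\le2e^{-y}(4-7y+4y^2)\,\rho^2\le9\rho^2,\\
q(x)^2&\le8e^{-y}(1-3y+4y^2)\,\rho^2\le16\rho^2 .
\end{aligned}$$
For $t\in[0,1]$, the function $M_t=\Phi-t\varphi r$ is therefore a distribution function, with density $\varphi\,(1+tq)\ge\frac56\varphi$.

Let $\tau_t=M_t^{-1}\circ\Phi$. Differentiating $M_t(\tau_t(x))=\Phi(x)$ in $t$ gives
$$\partial_t\tau_t=\frac{r(\tau_t)}{1+tq(\tau_t)}.$$
Hence $|\tau_t(x)-x|\le2.4\,\rho t$. It follows that
$$|\partial_t\tau_t(x)-r(x)|\le\tfrac65\big(|r(\tau_t(x))-r(x)|+t\,|q(\tau_t(x))\,r(x)|\big)\le\tfrac65(7.2+8)\,t\rho^2 .$$
Integrating over $t$, we obtain for all $x$
$$|\tau_1(x)-x|\le2.4\,\rho,\qquad|\tau_1(x)-x-r(x)|\le9.2\,\rho^2.\tag{9}$$
The variable $\tau_1(N)$ has distribution function $M_1$. Its mean is $\int(\Phi-M_1)=\int(a\chi-b\chi')=a$.

**Step 3: The correction.** Apply Step 2 with the random parameters
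$$a=\alpha\beta\,w(N_2),\qquad b=\beta^2f(N_2).$$
By Step 1, $\rho\le\beta\sqrt{\pi/2}\,\|w\|_\infty\le1/24$ and $\mathbb E\rho^2\le\beta^2\|w\|_2^2$. Define
$$\xi=\frac\alpha\beta\big(\tau_1(N_1)-N_1\big).$$
Property (b) follows from the formula for the mean, and (d) follows from the first bound in (9). The function $r$ is linear in $(a,b)$, and $\mathbb Ea=\mathbb Eb=0$. Thus $\mathbb E[r(N_1)\mid N_1]=0$, and (c) follows from the second bound in (9).

For (a), fix $z\in\mathbb R$ and put $x(y)=(z-\beta y)/\alpha$. Conditioning on $N_2=y$ gives
$$\begin{aligned}
\mathbb P\big(\alpha\tau_1(N_1)+\beta N_2\le z\big)
&=\int\varphi(y)\Big[\Phi(x(y))-\alpha\beta\,w(y)\chi(x(y))+\beta^2f(y)\chi'(x(y))\Big]dy\\
&=\Phi(z)-\alpha\beta\int\frac{d}{dy}\Big[\varphi(y)f(y)\chi(x(y))\Big]dy\\
&=\Phi(z).
\end{aligned}$$
Finally, the right side of (8) is the cost of coupling $\alpha h_X(N_1)+\beta h_Y(N_2)$ with the variable in (a). ∎

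## B Proof of Theorem 2: Margin for All Sources

**Step 1: Cost of the corrected coupling.** Let $w$ and $\xi$ be as in Lemma 2. Expanding (8) with $p=2$ gives
$$V_2(\alpha X+\beta Y)\le\alpha^2V_2(X)+\beta^2V_2(Y)-2\beta^2\mathbb E[D_2\xi]-2\alpha\beta\,\mathbb E[D_1\xi]+\beta^2\mathbb E\xi^2 .$$
We estimate the last three terms by (b), (c) and (d), using $\mathbb E|D_1|\le\sqrt2$. Since $18.4\sqrt2+2.4^2<32$,
$$V_2(\alpha X+\beta Y)\le\alpha^2V_2(X)+\beta^2V_2(Y)-\alpha^2\beta^2\big(2\,\mathbb E[D_2w(N_2)]-32\|w\|_2^2\big).\tag{10}$$

**Step 2: Choice of $w$.** The objective in (3) is coercive and continuously differentiable in $(m,s)$. Take a minimizer for $Y$, and put
$$u(x)=h_Y(x)-m-sx,\qquad\bar u=\max\{-1,\min\{u,1\}\}.$$
We have $H'(u)=2\bar u$ and $H(u)=2u\bar u-\bar u^2$. The first-order conditions say that
$$\mathbb E\bar u(N)=\mathbb E[N\bar u(N)]=0,\tag{11}$$
so $w=\bar u/32$ is admissible in Lemma 2.

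The difference $D_2-u(N_2)$ is affine in $N_2$. By (11), the last bracket in (10) therefore equals
$$\tfrac1{32}\,\mathbb E\big[(2u\bar u-\bar u^2)(N)\big]=\tfrac1{32}\Delta(Y)=2J_2(Y).$$
This is (7) for $p=2$, and Lemma 1 completes the proof. ∎

## C Proof of Theorem 3: $W_p^p$ ICA Contrast

### C.1 Preliminaries

Write $p=2+\varepsilon$ with $0<\varepsilon\le1/4$. Put $V=V_p(\alpha X+\beta Y)$ and
$$\sigma_i=\|D_i\|_p,\qquad\omega_i=\min_{m,s}\|D_i-m-sN_i\|_1 .$$
Taking $m=0$ and $s\in\{0,-1\}$ shows that $\omega_i\le\min\{\sigma_i,1\}$. By Lemma 1, it suffices to prove, for all $\varepsilon$ below an absolute constant, that
$$V\le\alpha^2\sigma_1^p+\beta^2\sigma_2^p-\frac\varepsilon{16}\,\alpha^2\beta^2(\sigma_1^p+\sigma_2^p).\tag{12}$$
This statement is symmetric under exchanging $(X,\alpha)$ and $(Y,\beta)$.

Bernoulli's inequality gives
$$\alpha^p\le\alpha^2-\tfrac\varepsilon2\alpha^2\beta^2,\qquad\beta^p\le\beta^2-\tfrac\varepsilon2\alpha^2\beta^2.\tag{13}$$
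The product coupling gives $V\le\mathbb E|\alpha D_1+\beta D_2|^p$. Together with (13), this proves (12) if some $\sigma_i$ vanishes. So assume $\sigma_1,\sigma_2>0$, and put
$$t=\sigma_1/\sigma_2,\qquad\tilde D=D_2/\sigma_2 .$$
By (13), a sufficient condition for (12) is
$$V\le\alpha^p\sigma_1^p+\beta^2\sigma_2^p\Big(1-\varepsilon+\frac{\varepsilon\alpha^2}{4}\,t^p\Big).\tag{14}$$

We need three pointwise estimates. Since $p(p-1)/2\le1+2\varepsilon$, Taylor's formula gives
$$|x+y|^p\le|x|^p+p|x|^\varepsilon xy+(1+2\varepsilon)\,y^2(|x|+|y|)^\varepsilon.\tag{15}$$

Next let $\psi(x)=|x|^p-x^2$ and $\zeta(x)=|x|^{1/2}+|x|^{3/2}$. From $\big||x|^\varepsilon-1\big|\le\varepsilon\,\big|\log|x|\big|\max\{1,|x|^{1/4}\}$ we get
$$|\psi'(x)|\le\varepsilon|x|^{1+\varepsilon}+2|x|\,\big||x|^\varepsilon-1\big|\le C\varepsilon\,\zeta(x).\tag{16}$$

If $|y|\le|x|$, then (16) bounds both $|\psi(x+y)-\psi(x)|$ and $|\psi(y)|$ by $C\varepsilon|y|\zeta(x)$. Since $|y|\le\zeta(y)$, symmetry gives, for all $x$ and $y$,
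$$|\psi(x+y)-\psi(x)-\psi(y)|\le C\varepsilon\,\zeta(x)\zeta(y).\tag{17}$$

### C.2 A source whose displacement is spread out

**Lemma 3.** *For every $\eta\in(0,1)$ there is $\varepsilon(\eta)>0$ such that (12) holds whenever $\alpha\ge\eta$, $\omega_2\ge\eta\sigma_2$ and $\varepsilon\le\varepsilon(\eta)$.*

*Proof.* **Step 1: Reducing the second moment.** The number $\omega_2$ is the $L^1$ distance from $D_2$ to the affine functions of $N_2$. By the Hahn–Banach theorem there is a function $g$ with
$$|g|\le1,\qquad\mathbb Eg(N)=\mathbb E[Ng(N)]=0,\qquad\mathbb E[D_2\,g(N_2)]=\omega_2 .$$
Apply Lemma 2 with $w=\lambda\omega_2g$, where $\lambda=1/128$. Put
$$U=D_2-\xi,\qquad\tilde U=U/\sigma_2,\qquad\theta=\lambda\alpha^2\omega_2^2/\sigma_2^2\in[\lambda\eta^4,\lambda].$$
Below, "small" means small in terms of $\eta$ only.

By (b) and (d), we have $\mathbb E[D_2\xi]=\theta\sigma_2^2$, $\mathbb E\xi^2\le\frac12\theta\sigma_2^2$ and $|\xi|\le\sigma_2$. Hence
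$$\mathbb E\tilde U^2\le\mathbb E\tilde D^2-\tfrac32\theta,\qquad|\tilde U-\tilde D|\le1 .$$

**Step 2: Reducing the $p$-th moment.** By (16) and $\|\tilde D\|_2\le1$,
$$\mathbb E\psi(\tilde U)\le\mathbb E\psi(\tilde D)+C\varepsilon\,\mathbb E\zeta(1+|\tilde D|)\le\mathbb E\psi(\tilde D)+C\varepsilon .$$
Adding the bound on the second moment gives $\mathbb E|\tilde U|^p\le1-\frac32\theta+C\varepsilon$. This is at most $1-\theta$ for small $\varepsilon$. Since $2/p\ge8/9$, we obtain $\|\tilde U\|_p^2\le1-\frac89\theta$.

**Step 3: Adding the first source.** Insert (15), with $x=\alpha D_1$ and $y=\beta U$, into (8). We have $\mathbb E[U\mid N_1]=-\mathbb E[\xi\mid N_1]$ and $\mathbb E|D_1|^{1+\varepsilon}\le\|D_1\|_2^{1+\varepsilon}\le\sqrt2\,\sigma_1^\varepsilon$. By (c), the expectation of the linear term is at most
$$p\,\alpha\beta\cdot\sqrt2\,\sigma_1^\varepsilon\cdot9.2\,\alpha\beta\lambda^2\omega_2^2\le\tfrac14\theta\,\beta^2\sigma_2^p\,t^\varepsilon .$$
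For the last term, Hölder's inequality gives
$$\mathbb E\big[U^2(|D_1|+|U|)^\varepsilon\big]\le\|U\|_p^2\,(\sigma_1+\|U\|_p)^\varepsilon\le\big(1-\tfrac89\theta\big)\sigma_2^p(1+t)^\varepsilon .$$
For small $\varepsilon$ we have $(1+2\varepsilon)(1-\frac89\theta)+\frac14\theta\le1-\frac12\theta$. Using $(1+t)^\varepsilon\le1+\varepsilon t$, we conclude that
$$V\le\alpha^p\sigma_1^p+\beta^2\sigma_2^p\big(1-\tfrac12\theta+\varepsilon t\big).$$

Considering the cases $t\le4/\alpha^2$ and $t>4/\alpha^2$ shows that $t\le4/\eta^2+\alpha^2t^p/4$. For small $\varepsilon$ we have $\theta/2-4\varepsilon/\eta^2\ge\varepsilon$, and (14) follows. ∎

### C.3 Sources whose displacement consists of rare jumps

Put $T_1=T(X)$, $T_2=T(Y)$ and $\gamma_i=1-T_i$. Define $u_i$ by
$$D_i=u_i-\gamma_iN_i .$$
Then $u_i$ is orthogonal to $1$ and to $N_i$. The next lemma shows that $u_i$ carries a fixed fraction of the cost, although it is small in $L^1$ when $\omega_i/\sigma_i$ is small.

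**Lemma 4.** *For $i=1,2$,*
$$\gamma_i\le\|u_i\|_2\le\sigma_i,\qquad\mathbb E|u_i|^p\ge\sigma_i^p/6,\qquad\|u_i\|_1\le C\sqrt{\omega_i\sigma_i}.$$

*Proof.* We drop the index. The source has variance one, so $\|u\|_2^2=1-T^2\ge(1-T)^2=\gamma^2$. By orthogonality, $\|u\|_2\le\|D\|_2\le\sigma$.

Next, $\sigma\le\|u\|_p+\gamma\|N\|_3\le2.17\,\|u\|_p$. Since $2.17^{9/4}<6$, the second claim follows.

Choose an affine function $\ell$ of $N$ with $\|u-\ell\|_1=\omega$. All norms on the two-dimensional space of such functions are equivalent. Thus $\|\ell\|_2\le C\|\ell\|_1\le C\sigma$, and so $\|u-\ell\|_2\le C\sigma$. By orthogonality and Hölder's inequality,
$$\|\ell\|_2^2=\mathbb E[(\ell-u)\ell]\le\|u-\ell\|_1^{1/2}\|u-\ell\|_2^{1/2}\|\ell\|_4\le C\sqrt{\omega\sigma}\,\|\ell\|_2 .$$
Hence $\|u\|_1\le\omega+\|\ell\|_2\le C\sqrt{\omega\sigma}$. ∎

In the two remaining cases the product coupling suffices. Fix the absolute constant $K$ by $\log K=54\cdot75$.

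**Lemma 5.** *There is an absolute constant $\eta_1>0$ such that (12) holds whenever $\beta\le1/K$, $\omega_2\le\eta_1\sigma_2$ and $\varepsilon\le1/\log K$.*

*Proof.* **Step 1: Large values carry a fixed part of the cost.** Put $\tilde u=u_2/\sigma_2$ and $F=\{|\tilde u|\ge1\}$. By Lemma 4, both $\mathbb P(F)$ and $\mathbb E[|\tilde u|^p\mathbf 1_{F^c}]$ are at most $\|\tilde u\|_1\le C\sqrt{\eta_1}$. The same lemma gives $|\tilde u|\le|\tilde D|+|N_2|$ and
$$6^{-1/2}\le\|\tilde u\|_p\le\|\tilde u\mathbf 1_{F^c}\|_p+\|(K+|N_2|)\mathbf 1_F\|_p+\|\tilde D\,\mathbf 1_{\{|\tilde D|\ge K\}}\|_p .$$
The first two terms on the right tend to zero as $\eta_1\to0$, uniformly in the source and in $p\le9/4$. Choose $\eta_1$ so small that the third term is at least $1/3$. Then
$$\mathbb E\big[|\tilde D|^p\,\mathbf 1_{\{|\tilde D|\ge K\}}\big]\ge1/27.\tag{18}$$

**Step 2: Large values contract.** Apply (15) with $x=\alpha D_1$ and $y=\beta D_2$. The linear term has mean zero. By Jensen's inequality in $D_1$,
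$$V\le\alpha^p\sigma_1^p+(1+2\varepsilon)\beta^2\sigma_2^p\,I,\qquad I=\mathbb E\big[\tilde D^2(t+\beta|\tilde D|)^\varepsilon\big].$$
For every $z>0$ we have $(t+\beta z)^\varepsilon\le z^\varepsilon(1+\varepsilon t/z)$. For $z\ge K$ we have $t+\beta z\le(1+t)z/K$, and so $(t+\beta z)^\varepsilon\le z^\varepsilon(K^{-\varepsilon}+\varepsilon t)$.

Now use (18), the bound $\mathbb E|\tilde D|^{p-1}\le\mathbb E|\tilde D|^p=1$, and $\varepsilon\log K\le1$. They give
$$I\le1-\frac{1-K^{-\varepsilon}}{27}+2\varepsilon t\le1-\frac{\varepsilon\log K}{54}+2\varepsilon t=1-75\varepsilon+2\varepsilon t .$$
Thus $(1+2\varepsilon)I\le1-73\varepsilon+3\varepsilon t$. Since $3t\le72+t^p/8$ and $\alpha^2\ge1/2$, this proves (14). ∎

**Lemma 6.** *There is an absolute constant $\eta_2\in(0,1)$ such that (12) holds whenever $\alpha,\beta\ge1/K$ and $\omega_i\le\eta_2\sigma_i$ for $i=1,2$.*

*Proof.* We show that $\mathbb E|\alpha D_1+\beta D_2|^p$ is at most the right side of (12). This claim is homogeneous. We may therefore divide $D_i,u_i,\gamma_i,\sigma_i$ by a common factor and assume $\sigma_1^p+\sigma_2^p=1$. Lemma 4 then gives $\gamma_i\le\|u_i\|_2\le1$ and $\|u_i\|_1\le C\sqrt{\eta_2}$.

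**Step 1: Interaction terms are small.** By Hölder's inequality, $\mathbb E|u_i|^{5/8}\le\|u_i\|_1^{5/8}$ and $\mathbb E|u_i|^{15/8}\le\|u_i\|_1^{1/8}$. Hence $\|\zeta(u_i)\|_{5/4}\le C\eta_2^{1/20}$.

Any centered Gaussian variable $G$ of variance at most one has $\|\zeta(G)\|_5\le C$. Hölder's inequality and the independence of $u_1$ and $u_2$ give, respectively,
$$\mathbb E[\zeta(G)\zeta(u_i)]\le C\eta_2^{1/20},\qquad\mathbb E[\zeta(u_1)\zeta(u_2)]\le C\eta_2^{1/20}.$$

Write $\alpha D_1+\beta D_2=\alpha u_1+\beta u_2-G$ with $G=\alpha\gamma_1N_1+\beta\gamma_2N_2$. By (17) and $\zeta(x+y)\le C(\zeta(x)+\zeta(y))$,
$$\begin{aligned}
\mathbb E\psi(\alpha D_1+\beta D_2)&\le\mathbb E\psi(G)+\mathbb E\psi(\alpha u_1)+\mathbb E\psi(\beta u_2)+C\varepsilon\eta_2^{1/20},\\
\mathbb E\psi(D_i)&\ge\mathbb E\psi(\gamma_iN_i)+\mathbb E\psi(u_i)-C\varepsilon\eta_2^{1/20}.
\end{aligned}$$

**Step 2: The main terms.** Second moments of independent centered variables add. Therefore
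$$\begin{aligned}
\mathbb E|\alpha D_1+\beta D_2|^p-\alpha^2\sigma_1^p-\beta^2\sigma_2^p
&=\mathbb E\psi(\alpha D_1+\beta D_2)-\alpha^2\mathbb E\psi(D_1)-\beta^2\mathbb E\psi(D_2)\\
&\le\mathbb E|N|^p\Big[(\alpha^2\gamma_1^2+\beta^2\gamma_2^2)^{p/2}-\alpha^2\gamma_1^p-\beta^2\gamma_2^p\Big]\\
&\quad+(\alpha^p-\alpha^2)\mathbb E|u_1|^p+(\beta^p-\beta^2)\mathbb E|u_2|^p+C\varepsilon\eta_2^{1/20}.
\end{aligned}$$
The square bracket is nonpositive by convexity. By (13) and Lemma 4, the next two terms add up to at most $-\varepsilon\alpha^2\beta^2/12$. Since $\alpha^2\beta^2\ge1/(2K^2)$, a small absolute $\eta_2$ makes the total at most $-\varepsilon\alpha^2\beta^2/16$. ∎

### C.4 Conclusion of the proof

Put
$$\eta=\min\{1/K,\eta_1,\eta_2\},\qquad p_0=2+\min\{\varepsilon(\eta),1/\log K\},$$
and let $2<p\le p_0$. By symmetry assume $\beta\le\alpha$, so that $\alpha\ge1/K\ge\eta$. One of the following cases occurs.

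1. $\omega_2\ge\eta\sigma_2$. Lemma 3 applies.
2. $\omega_2<\eta\sigma_2$ and $\beta\le1/K$. Lemma 5 applies.
3. $\beta>1/K$ and $\omega_1\ge\eta\sigma_1$. Lemma 3 applies with the two sources exchanged.
4. $\beta>1/K$ and $\omega_i<\eta\sigma_i$ for $i=1,2$. Lemma 6 applies.

So (12) always holds. It implies (7), and Lemma 1 proves Theorem 3. ∎

## D Remaining Proofs

### D.1 Proof of Corollary 2

Label the sources so that $J_p(Z_1)$ is the smallest. Summing (4) over the rows of $\mathbf B$ shows that the left side of the claim is at least $J_*\Sigma$, where
$$\Sigma=\sum_{j\ge2}\Big(1-\sum_iB_{ij}^4\Big).$$

The matrix $(B_{ij}^2)$ is doubly stochastic. By Birkhoff's theorem there is a random permutation $\pi$ with $\mathbb P(\pi(j)=i)=B_{ij}^2$. The mean of $\sum_{j\ge2}(1-B_{\pi(j)j}^2)$ is $\Sigma$, so we can fix a permutation for which this sum is at most $\Sigma$. Rows and columns have unit norm, and therefore
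$$1-B_{\pi(1)1}^2=\sum_{j\ge2}B_{\pi(1)j}^2\le\sum_{j\ge2}\big(1-B_{\pi(j)j}^2\big)\le\Sigma .$$

Let $\mathbf P$ have entries $\pm1$ at the positions $(\pi(j),j)$, with signs matching those of $\mathbf B$. Then
$$\|\mathbf B-\mathbf P\|_F^2=2\sum_j\big(1-|B_{\pi(j)j}|\big)\le2\sum_j\big(1-B_{\pi(j)j}^2\big)\le4\Sigma .\qquad∎$$

### D.2 Proof of Proposition 1

**Step 1: Bounds on the minimizer.** Let $(m,s)$ minimize (3), and put $u(x)=h_Z(x)-m-sx$. By Jensen's inequality, $H(\|u\|_1)\le\Delta(Z)\le\mathbb EZ^2=1$. So $\|u\|_1\le1$ and $\mathbb E|m+sN|\le2$. Since $\mathbb E|m+sN|\ge\max\{|m|,\sqrt{2/\pi}\,|s|\}$, we obtain
$$|m|\le2,\qquad|s|\le\sqrt{2\pi},\qquad\|u\|_2\le5.\tag{19}$$

**Step 2: The first inequality.** Pointwise, $u^2\le(1+|u|)H(u)$. Hölder's inequality gives
$$\operatorname{dist}_{4/3}(Z)^2\le\|u\|_{4/3}^2\le\big\|1+|u|\big\|_2\,\Delta(Z)\le6\Delta(Z).$$

**Step 3: The second inequality.** We may assume that $\Lambda:=L(Z)+4$ is finite. Put $U=u\circ\Phi^{-1}$ on $(0,1)$. By (6), $(\Phi^{-1})'(t)\le\sqrt{\pi/2}\,/t$ for $t<1/2$. For these $t$, (19) gives
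$$|U(t)-U(t/2)|\le L(Z)+\pi\log2\le\Lambda .$$
Comparing derivatives shows that $x^2-(|x|-\Lambda)_+^2\le\Lambda H(x)$. Hence
$$U(t/2)^2\le U(t)^2+\Lambda H(U(t/2)).$$
Integrating over $0<t<1/2$ and rearranging,
$$\int_0^{1/4}U^2\le\int_{1/4}^{1/2}U^2+2\Lambda\int_0^{1/4}H(U).$$
The same argument applies to the upper tail.

On $[1/4,3/4]$, Chebyshev's inequality gives $|Q_Z|\le2$, and $|\Phi^{-1}|\le0.68$. By (19), $|U|\le6$ on this interval, so $U^2\le4H(U)\le\Lambda H(U)$ there. Adding the three regions gives $\|u\|_2^2\le2\Lambda\Delta(Z)$.

Finally, the squared $L^2$ distance from $h_Z$ to the affine functions is $1-T(Z)^2$. Thus
$$\|u\|_2^2\ge1-T(Z)^2\ge1-T(Z)=V_2(Z)/2 .$$

**Step 4: Log-concave laws.** Let $Z$ have a log-concave density $f$. The function $f\circ Q_Z$ is concave, because its derivative $(\log f)'\circ Q_Z$ is nonincreasing. Hence $f(Q_Z(t))\ge\min\{t,1-t\}\sup f$. Every density of variance one has $\sup f\ge1/\sqrt{12}$. Integrating $Q_Z'=1/(f\circ Q_Z)$ gives $L(Z)\le\sqrt{12}\log2<3$. ∎

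### D.3 Proof of Proposition 2

Suppose that $\|\xi\|_1\le\epsilon\le1$ and $\|\xi\|_2\le5$, and let $G$ be any standard normal variable on the same space. Splitting at $|G|=x:=3\sqrt{\log(e/\epsilon)}$ gives
$$\mathbb E|\xi G|\le\epsilon x+5\|G\|_4\,\mathbb P(|G|>x)^{1/4}\le C\epsilon\sqrt{\log(e/\epsilon)}.\tag{20}$$

**Part (i).** The lower bound is Theorem 2.

For the upper bound, take $m,s,u,\bar u$ as in Appendix B, now for $Z$, and put $v=u-\bar u$. We have $H(u)=\bar u^2+2|v|$. Together with (19), this gives
$$\|\bar u\|_2^2\le\Delta,\qquad\|v\|_1\le\Delta\le1,\qquad\|v\|_2\le5 .$$
Let $\ell$ be the right side of (20) for $\epsilon=\Delta$. If $\ell\ge1/4$, then $\delta\le1\le4\ell$ and we are done. Otherwise, (11) and $T(Z)\ge1/2$ give
$$s=T(Z)-\mathbb E[Nv(N)]\ge1/4 .$$

With $G=(N_1+N_2)/\sqrt2$, realize $S$ as
$$S=\sqrt2\,m+sG+\frac{\bar u(N_1)+\bar u(N_2)}{\sqrt2}+\frac{v(N_1)+v(N_2)}{\sqrt2}.$$
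Then $\mathbb E(S-G)^2=V_2(Z)$. On an extension of the probability space, let $G'\sim\Gamma$ be optimally coupled with $S$. Put $y=\|G'-G\|_2$, so that $2\,\mathbb E[G(G'-G)]=-y^2$. By the Cauchy–Schwarz inequality and (20),
$$\delta=2\,\mathbb E[S(G'-G)]\le-sy^2+2\sqrt\Delta\,y+4\sqrt2\,\ell\le4\Delta+6\ell .$$

**Part (ii).** The bound $L(Z)\le R$ is immediate. We have $\|Z\|_1=1/R$ and $\|S\|_1\le\sqrt2/R$. By (20), both $T(Z)$ and $T(S)$ are $O(\sqrt{\log R}/R)$. The first two claims follow from $V_2=2-2T$.

Let $q>4/3$, and let $G$ be a Gaussian variable with $W_q(Z,G)\le1$. Then $\mathbb E|G|\le2$, and hence $\mathbb EG^4\le C$. For large $R$ this gives $\mathbb P(|G|\ge R/2)\le1/(2R^2)$. Every coupling therefore has $|Z-G|\ge R/2$ with probability at least $1/(2R^2)$. It follows that
$$\operatorname{dist}_q(Z)^2\ge\min\{1,\,R^{2-4/q}/16\}.$$
Since $2-4/q>-1$, this proves the third claim.

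For $p>2$ we have $\mathbb E|Z|^p=R^{p-2}\to\infty$ and $\mathbb E|S|^p=(2^{1-p/2}+o(1))R^{p-2}$. By the triangle inequality, $W_p(\cdot,\Gamma)$ differs from $\|\cdot\|_p$ by at most $\|N\|_p$. This proves the last claim. ∎
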